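\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The Memory Cost of Collaborating under a Byzantine Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A worker in a serverless learning network can tolerate any number of Byzantine peers by testing their models against its own data. Training alone also tolerates them, so the value of such a method lies in what it gains over training alone. In this work, that gain is shown to be limited by memory whenever the attackers can read the workers' states. We consider a quadratic loss in dimension $d$, with $T$ samples and $S$ bits of memory per worker and an honest fraction of about $1/K$. Every algorithm that ignores the identities of senders has squared error $\tilde\Omega(\min\{d,1+Kd/S\}/T)$. Every algorithm that may use identities has squared error $\tilde\Omega(\min\{d,1+K/S\}/T)$. For small enough memory, collaboration does not improve even the leading constant of the error $d/T$ of training alone. A serverless algorithm attains both bounds up to logarithmic factors when honest workers are numerous and a model fits in memory.
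\end{abstract}

\section{Introduction}
Devices that collect data from a common source can learn faster by exchanging models. In an open network, however, most of the participants may be faulty or hostile. Rules based on a majority then fail, and the only evidence that a worker can trust is its own data.

Jin, He and Dai \cite{jin} proposed two serverless variants of stochastic gradient descent (SGD) for this situation. A worker keeps one model, which anyone can fetch. At each step it fetches the other models, filters them using its own model or a mini-batch, averages the survivors and takes a gradient step. Their convergence bounds allow any number of attackers but show no advantage over training alone. Their experiments, on the other hand, come close to the accuracy of an attack-free network. They leave open whether keeping past information would improve the algorithms.

In this work, we determine how much any such improvement can achieve. We keep the feature that a worker's state is visible to the attackers, and allow an arbitrary update rule with $S$ bits of state. Suppose that $h$ of the $N$ workers are honest, and let $K=\lfloor (N-1)/(h-1)\rfloor$. For the $d$-dimensional quadratic loss with $T$ Gaussian samples per worker, training alone has squared error $d/T$, and pooling the honest samples would give $d/(hT)$. We prove that the optimal errors are
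\begin{equation}\label{main}
\mathcal{E}_{\rm an}=\tilde\Theta\Big(\frac1T\min\Big\{d,\,1+\frac{Kd}{S}\Big\}\Big),\qquad
\mathcal{E}_{\rm id}=\tilde\Theta\Big(\frac1T\min\Big\{d,\,1+\frac{K}{S}\Big\}\Big).
\end{equation}
The first rate is for anonymous rules, which ignore who sent each message, as both algorithms of \cite{jin} do. The second is for rules that may use identities. The lower bounds hold for every $h\ge2$. The upper bounds hold when $h\ge Kd$ and a model fits in memory.

Thus an anonymous rule that stores a constant number of models has error $\tilde\Omega(\min\{d,K\}/T)$, whatever its filter, momentum or step size, and however many honest workers there are. Past information can reduce this to $\tilde O(1/T)$. The additional memory needed is about $K$ vectors without identities and about $K$ scalars with them.

Section~\ref{prelim} collects notation and two standard tools, and Section~\ref{problem} defines the model. The lower bounds are proved in Section~\ref{attacks} and the upper bounds in Section~\ref{upper}. Section~\ref{related} discusses earlier work, and Section~\ref{conclusion} concludes.

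\section{Preliminaries and Notations}\label{prelim}
Let $d\ge2$ and let $\W$ be the unit ball of $\mathbb{R}^d$. Samples are independent draws $x\sim\mathcal N(w^*,I_d)$ with $w^*\in\W$, and the loss is $f(w,x)=\frac12\|w-x\|^2$. It is $1$-strongly convex with $1$-Lipschitz gradients, and a stochastic gradient carries the same information as a sample. We write $I$, $D$, $\mathrm{Ent}$ and $\TV$ for mutual information, relative entropy, (differential) entropy and total variation distance. Information is measured in nats. Put $\beta=\log_2(dNT)$. Tildes hide powers of $\beta$, and $c,C$ denote positive absolute constants.

\begin{lemma}\label{bayes}
Let $w^*$ be uniform on the centered ball of radius $\rho$, and let $X$ consist of $T$ samples. If $I(w^*;V)\le I(w^*;X)+\Lambda$, then every estimator $\hat w(V)$ satisfies
\[
\E\|\hat w-w^*\|^2\ge\frac{\kappa_d\,\rho^2}{1+T\rho^2/d}\;e^{-2\Lambda/d},\qquad \kappa_d=(4d)^{-1/d}>\tfrac13 .
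\]
\end{lemma}
\begin{proof}
The capacity formula for the Gaussian channel gives $I(w^*;X)\le\frac d2\ln(1+T\rho^2/d)$. Since Gaussians maximize entropy for a given second moment,
\[
\E\|\hat w-w^*\|^2\ge\frac d{2\pi e}\exp\Big(\frac2d\big(\mathrm{Ent}(w^*)-I(w^*;V)\big)\Big).
\]
Finally, $e^{2\mathrm{Ent}(w^*)/d}=\pi\rho^2\,\Gamma(d/2+1)^{-2/d}$, and Stirling's bound gives $\Gamma(d/2+1)^2\le4d\,(d/(2e))^d$.
\end{proof}

The second tool is mirror averaging \cite{jrt}. In each step $t=1,\dots,B$, experts $a=0,\dots,k$ propose points $y_{t,a}\in\W$, and then a fresh sample $x_t$ is drawn. Given a prior $\pi$ on the experts, let
\begin{equation}\label{mirror}
\omega_{t,a}\propto\pi_a\exp\Big(-\frac1{10}\sum_{u<t}\|x_u-y_{u,a}\|^2\Big),\qquad
\hat y_t=\sum_a\omega_{t,a}y_{t,a},\qquad \bar y=\frac1B\sum_{t=1}^B\hat y_t ,
\end{equation}
where the weights $\omega_{t,a}$ sum to one.

\begin{lemma}\label{aggregate}
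If expert $a$ proposes the same point $y$ in every step, then
$\E\|\bar y-w^*\|^2\le\E\|y-w^*\|^2+10\ln(1/\pi_a)/B$.
\end{lemma}
\begin{proof}
Let $\eta=1/10$ and $\gamma_{t,a}=\|x_t-y_{t,a}\|^2-\|x_t-\hat y_t\|^2$. Integrating over $x_t$ gives $\E_{x_t}e^{-\eta\gamma_{t,a}}=e^{g(y_{t,a})}$, where
\[
g(z)=-\eta\|z-w^*\|^2+\eta\|\hat y_t-w^*\|^2+2\eta^2\|z-\hat y_t\|^2 .
\]
On $\W$ we have $\|\nabla g\|=2\eta\|(1-2\eta)z+2\eta\hat y_t-w^*\|\le4\eta$ and $\nabla^2g=-2\eta(1-2\eta)I_d=-16\eta^2I_d$. Hence $e^g$ is concave on $\W$, and $\E_{x_t}\sum_a\omega_{t,a}e^{-\eta\gamma_{t,a}}\le e^{g(\hat y_t)}=1$. By Jensen's inequality and telescoping,
\[
0\ge\E\ln\sum_{a'}\pi_{a'}e^{-\eta\sum_t\gamma_{t,a'}}\ge\ln\pi_a-\eta\sum_t\E\big[\|y-w^*\|^2-\|\hat y_t-w^*\|^2\big].
\]
The claim follows from the convexity of the squared norm.
\end{proof}

\section{Problem Formulation}\label{problem}
There are $N$ workers, of which $p$ are Byzantine and $h=N-p\ge2$ are honest. We assume throughout that $K=\lfloor(N-1)/(h-1)\rfloor\ge2$. Time consists of $T$ rounds. In each round every worker's clock ticks once, in an arbitrary order fixed in advance. At its tick, an honest worker fetches one message from each other worker, then draws one fresh sample, and then updates its state.

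\begin{Definition}
In an \emph{$S$-bit algorithm}, $S\ge1$, a worker keeps only a state in $\{0,1\}^S$ between ticks, starting from a fixed state. Its message and its model are functions of this state and the time. Its update may use fresh randomness and unlimited computation, and may depend on its own index, the time and the parameters $N,p,d,T$. The algorithm is \emph{anonymous} if the law of the new state depends on the fetched messages only through their multiset.
\end{Definition}

If models are stored with $b$ bits per coordinate and ties are broken by value, both algorithms of \cite{jin} are anonymous with $S=bd$.

The attackers know $w^*$, the algorithm, and the present and past states of the honest workers. They may send different messages to different workers. They do not know future samples or coins. Let $w_T^i$ be the final model of worker $i$. The \emph{error} of an algorithm is the supremum of $\E\|w_T^i-w^*\|^2$ over $w^*\in\W$, honest sets, attacks and honest workers $i$. We denote by $\mathcal E_{\rm id}$ the infimum of the error over all $S$-bit algorithms, and by $\mathcal E_{\rm an}$ the infimum over the anonymous ones.

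\begin{Remark}\label{surrogate}
We may assume that the attackers also see past samples. After each honest tick, they can draw a substitute from the conditional law of the sample given $w^*$, the old state, the fetched messages and the new state. A sample affects the future only through the new state. By induction over ticks, an attack that uses the substitutes therefore produces the same joint law of $w^*$ and the states as one that uses the real samples.
\end{Remark}

\section{Proposed Attacks}\label{attacks}
The attackers are numerous enough to imitate a worker's honest peers $K-1$ times over. If these decoys were fixed, the worker would eventually expose them with its samples. The attackers therefore redraw them periodically from the posterior given what the worker has kept. Each period is too short to reveal which group is real, so the worker must divide its memory among all $K$ groups.

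Fix an integer $1\le R\le T$ and divide the rounds into $R$ consecutive \emph{windows} of at most $2T/R$ rounds each. Put
\begin{equation}\label{rho}
\rho^2=\frac{R}{12T\ln K},\qquad \Psi(R)=\frac{\kappa_d\,\rho^2}{1+T\rho^2/d},\qquad \delta=\frac1{2K^2}.
\end{equation}
In this section $w^*$ is uniform on the centered ball of radius $\rho<1$, and expectations include this choice. For a given worker, let $X_r$ be its samples in window $r$ and $s_r$ its state at the end of that window. Its \emph{record} is $V_r=(X_1,s_1,\dots,X_r,s_r)$.

Let $\varphi_w$ be the density of a window's samples when their mean is $w$. Call $(w,x)$ \emph{typical} if $\varphi_w(x)\le e\,\varphi_0(x)$. Suppose that $\|w\|\le\rho$ and $X\sim\varphi_w$. Then $\ln(\varphi_w(X)/\varphi_0(X))=\lambda/2+\sqrt\lambda\,G$, where $G$ is standard normal and $\lambda\le2T\rho^2/R=1/(6\ln K)$. If $G\le2\sqrt{\ln K}$, this is at most $1/(12\ln2)+2/\sqrt6<1$. Hence
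\begin{equation}\label{tail}
\Pr[(w,X)\text{ is not typical}]\le\delta .
\end{equation}

\begin{lemma}\label{share}
Let $Y_1,\dots,Y_K$ be independent, and let $\theta_j$ be a function of $Y_j$ with law $\nu_j$ on $\mathbb R^d$. Let $s\in\{0,1\}^S$ be a randomized function of $Y_1,\dots,Y_K$ and an input $x$. For fixed $x$, denote the law of $s$ by $q(\cdot|x)$, and its law given $\theta_j=w$ by $W_j(\cdot|w,x)$. Define
\[
\Delta_j=\iint_{(w,x)\text{ typical}}D\big(W_j(\cdot|w,x)\,\|\,q(\cdot|x)\big)\,\varphi_w(x)\,dx\,\nu_j(dw).
\]
Then $\sum_j\Delta_j\le2S$.
\end{lemma}
\begin{proof}
Bounding $\varphi_w$ by $e\varphi_0$ gives $\Delta_j\le e\int I_x(\theta_j;s)\varphi_0(x)\,dx$, where $I_x$ is computed for the fixed input $x$. By independence, $\sum_jI_x(\theta_j;s)\le I_x(\theta_1,\dots,\theta_K;s)\le S\ln2$. Finally, $e\ln2<2$.
\end{proof}

\subsection{Scenario 1: Senders are anonymous}
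\begin{theorem}\label{anon}
For every anonymous $S$-bit algorithm, every honest set and every $1\le R\le T$, there is a single attack under which every honest worker $i$ satisfies
\[
\E\|w_T^i-w^*\|^2\ge\Psi(R)\exp\Big(-\frac{8RS}{Kd}\Big).
\]
\end{theorem}
\begin{proof}
\emph{The attack.} Suppose that the attack has been defined before window $r$. This determines the law of the \emph{world} $Z$, which consists of $w^*$ and the records $V_{r-1}^j$ of all honest workers $j$. In particular, a world specifies the current states of its $h$ workers.

At the start of window $r$, the attackers grow a tree of worlds. The root is the real world, and it \emph{owns} its $h$ workers. For every world $Z'$ in the tree and every worker $j$ that it owns, they draw $K-1$ children independently from the conditional law of $Z$ given that $V_{r-1}^j$ equals the record of $j$ in $Z'$. Each such child shares worker $j$ with $Z'$ and owns its other $h-1$ workers. Every worker in the tree thus belongs to exactly $K$ worlds.

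During the window, each worker in the tree runs the algorithm with the rule and the tick times of its index. Its samples have the mean specified by the world that owns it. It receives the messages of the other $h-1$ workers in each of its $K$ worlds, together with $N-1-K(h-1)$ copies of a fixed default message. The workers of the root are the real ones, and the attackers simulate all others. Each real worker receives exactly $N-h=p$ simulated or default messages, so the attackers can deliver them. Information advances by at most one world per tick, so only a finite part of the tree has to be simulated. The attack is admissible by Remark~\ref{surrogate}.

\emph{One window.} Fix a real worker $i$ and condition on its record $V_{r-1}$. Removing $i$ splits the tree into $K$ branches, one for each world containing $i$. Let branch $1$ be the one with the real world. Let $Y_j$ consist of the worlds of branch $j$ and of the samples and coins that its workers other than $i$ use in this window. Let $\theta_j$ be the mean specified by the world of branch $j$ that contains $i$, so that $\theta_1=w^*$.

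The $K$ worlds containing $i$ are independent and identically distributed given $V_{r-1}$. Each branch is generated from its world by the same rule, so $Y_1,\dots,Y_K$ are independent and identically distributed too. Given all of them, $X_r$ has density $\varphi_{\theta_1}$. The state $s_r$ is a randomized function of $(Y_1,\dots,Y_K,X_r)$, and by anonymity its law is unchanged when the branches are permuted. In Lemma~\ref{share} all the $\Delta_j$ are therefore equal, and $\Delta_1\le2S/K$. Moreover, the law of $s_r$ given $(w^*,X_r)$ is $W_1(\cdot|w^*,X_r)$.

Let $A$ indicate that $(w^*,X_r)$ is typical. Since $A$ is a function of this pair,
\[
I(w^*;s_r|X_r)\le\mathrm{Ent}(A)+I(w^*;s_r|X_r,A).
\]
By \eqref{tail}, $\mathrm{Ent}(A)\le2\sqrt\delta$, and the case $A=0$ contributes at most $\delta S\ln2$ to the last term. The case $A=1$ contributes at most $\Delta_1$, because mutual information is at most the average divergence of the channel from any reference law, here $q(\cdot|X_r)$. Averaging over the record, we obtain
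\begin{equation}\label{leak}
I(w^*;s_r|V_{r-1},X_r)\le\frac{\sqrt2}K+\frac{S\ln2}{2K^2}+\frac{2S}K\le\frac{4S}K .
\end{equation}

\emph{All windows.} Given $w^*$, the samples $X_r$ are independent of $V_{r-1}$. Since $V_{r-1}$ contains $X_1,\dots,X_{r-1}$,
\[
I(w^*;X_r|V_{r-1})=\mathrm{Ent}(X_r|V_{r-1})-\mathrm{Ent}(X_r|w^*)\le I(w^*;X_r|X_1,\dots,X_{r-1}).
\]
Together with \eqref{leak} and the chain rule, this gives
\[
I(w^*;V_R)\le I(w^*;X_1,\dots,X_R)+4RS/K .
\]
The final model is a function of $V_R$, and Lemma~\ref{bayes} completes the proof.
\end{proof}

\begin{Remark}
The same attack works for the rate-one Poisson clocks of \cite{jin}, run until time $T$. Use windows of equal duration and condition on the tick times; the attack needs only those that have already occurred. With probability at least $1-Re^{-T/(3R)}$, worker $i$ ticks at most $2T/R$ times in every window. On this event it has at most $2T$ samples, so the bound holds with $\Psi(R)/2$ in place of $\Psi(R)$.
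\end{Remark}

\subsection{Scenario 2: Senders are identified}
The groups are no longer interchangeable, because a worker can accumulate evidence about which senders are honest. We show that this takes about $K/S$ windows. Until then, its record is close in law to one that it could have generated from its own samples.

\begin{theorem}\label{named}
For every $S$-bit algorithm, every worker $i$ and every $1\le R\le\min\{T,K/S\}$, there are an honest set containing $i$ and an attack such that
\[
\E\|w_T^i-w^*\|^2\ge\Psi(R)-20\rho^2\sqrt{RS/K}.
\]
\end{theorem}
\begin{proof}
\emph{The attack.} Choose $K$ disjoint blocks of $h-1$ workers other than $i$. We define executions $P_1,\dots,P_K$ together, by induction on the windows. In $P_j$, the honest workers are $i$ and block $j$. The attackers send only default messages to block $j$, and attackers outside all blocks also send default messages to $i$.

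Let $V_r$ be the record of $i$. Let $\mu_j(\cdot|v)$ be the conditional law under $P_j$, given $V_{r-1}=v$, of $w^*$ and the states of block $j$ at the start of window $r$. Fix a version defined for every $v$. At that time, in $P_j$, the attackers draw a mean and states from $\mu_l(\cdot|V_{r-1})$, independently for each $l\ne j$. Block $l$ then runs the algorithm from those states, on samples with that mean. It uses the messages of $i$ and of its own members, takes all other messages to be the default, and sends the resulting messages to $i$.

Let $Y_l$ consist of the mean $\theta_l$ of block $l$, its starting states, and its samples and coins in the window. Given $V_{r-1}=v$, the variables $Y_1,\dots,Y_K$ have the same product law in all $K$ executions. The only difference is that $w^*=\theta_j$ in $P_j$. Lemma~\ref{share} thus gives kernels $q(\cdot|v,x)$ and $W_j(\cdot|v,w,x)$, and numbers $\Delta_{j,r}(v)$ with
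\begin{equation}\label{budget}
\sum_j\Delta_{j,r}(v)\le2S\quad\text{for every }v.
\end{equation}

From now on, regard $P_j$ as a law of $(w^*,V_R)$. It is generated by drawing $w^*$ and then, for each $r$, drawing $X_r\sim\varphi_{w^*}$ and $s_r\sim W_j(\cdot|V_{r-1},w^*,X_r)$. Let $Q$ be the law obtained by using $q(\cdot|V_{r-1},X_r)$ in place of $W_j$. Under $Q$, the record depends on $w^*$ only through the samples, so Lemma~\ref{bayes} applies with $\Lambda=0$. We claim that
\begin{equation}\label{close}
\TV(P_j,Q)\le5\sqrt{RS/K}\quad\text{for some }j.
\end{equation}
This implies the theorem. Indeed, projecting the model onto the ball of radius $\rho$ does not increase its squared error and confines that error to $[0,4\rho^2]$.

\emph{Proof of the claim.} For a given $j$, call a record \emph{heavy} if it has a prefix $V_u$, possibly the whole record, whose marginal density under $P_j$ is more than twice that under $Q$. Call window $r$ \emph{active} if $V_{r-1}$ is not heavy and $(w^*,X_u)$ is typical for all $u\le r$. Let $P_j'$ be the law that uses $W_j$ in active windows and $q$ in the others.

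If window $r$ is active, so were all earlier ones. On this event, $(w^*,V_{r-1},X_r)$ has the same law under $P_j'$ and $P_j$. The chain rule therefore gives
\[
D(P_j'\|Q)\le\sum_r\E_{P_j}\big[\mathbf 1\{V_{r-1}\text{ not heavy}\}\,\Delta_{j,r}(V_{r-1})\big]\le2\sum_r\E_Q\,\Delta_{j,r}(V_{r-1}).
\]
By \eqref{budget}, the right side sums over $j$ to at most $4RS$. By Pinsker's inequality, some $j$ has $\tau:=\TV(P_j',Q)\le\sqrt{2RS/K}$.

Let $F$ be the event that $V_R$ is heavy. Splitting it according to the first heavy prefix shows that $Q(F)\le P_j(F)/2$. Couple $P_j$ and $P_j'$ so that they share $w^*$ and all samples, and agree before the first inactive window. By \eqref{tail}, all windows are typical except with probability $R\delta$. When they are, the two records agree through the first heavy prefix, or entirely if there is none. Hence
\[
P_j(F)-R\delta\le P_j'(F)\le Q(F)+\tau\le P_j(F)/2+\tau,\qquad \TV(P_j,P_j')\le P_j(F)+R\delta .
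\]
It follows that $P_j(F)\le2(\tau+R\delta)$ and $\TV(P_j,Q)\le3(\tau+R\delta)$. Since $R\delta\le\frac14\sqrt{RS/K}$ and $3(\sqrt2+\frac14)<5$, this proves \eqref{close}.
\end{proof}

\subsection{Comparison with training alone}
\begin{corollary}\label{lower}
If $T\ge d\ln K$, then
\[
\mathcal E_{\rm an}\ge\frac cT\min\Big\{d,\,1+\frac{Kd}{S\ln K}\Big\},\qquad
\mathcal E_{\rm id}\ge\frac cT\min\Big\{d,\,1+\frac{K}{S\ln K}\Big\}.
\]
Suppose moreover that $d\to\infty$ and $T/(d\ln K)\to\infty$. Then $\mathcal E_{\rm an}\ge(1-o(1))\,d/T$ if $S\ln K=o(K)$, and $\mathcal E_{\rm id}\ge(1-o(1))\,d/T$ if $dS\ln K=o(K)$.
\end{corollary}
\begin{proof}
Let $R_0=\lceil d\ln K\rceil\le T$. For $R\le R_0$ we have $T\rho^2\le d$, so $\Psi(R)\ge\rho^2/6$. If $S\le Kd$, apply Theorem~\ref{anon} with $R=\min\{R_0,\lceil Kd/S\rceil\}$. If $240^2S\le K$, apply Theorem~\ref{named} with $R=\min\{R_0,\lfloor K/(240^2S)\rfloor\}$. In each case the error is at least $cR/(T\ln K)$.

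It remains to prove the bound $c/T$ for arbitrary $S$. Let two blocks of $h-1$ workers run the algorithm with means $v$ and $-v$, where $\|v\|^2=1/(4T)$, each hearing only itself and worker $i$. Either block may be the honest one. The two executions differ only in the samples of $i$, whose laws have relative entropy $1/2$ and hence total variation distance at most $1/2$. In one of them the error is at least $c\|v\|^2$.

For the last statement, take $R=\lceil a\,d\ln K\rceil$ with $a\to\infty$. Then $\Psi(R)=(1-o(1))\,d/T$. The exponent in Theorem~\ref{anon} is $O(aS\ln K/K)$ in absolute value. The subtracted term in Theorem~\ref{named} is $O(a^{3/2}\sqrt{dS\ln K/K})\cdot d/T$. If $a$ grows slowly enough, then $R\le T$ and these corrections are negligible under the respective assumptions.
\end{proof}

\begin{Remark}
For $S=bd$, the first bound is at least $c\min\{d,K/(b\ln K)\}/T$. This applies to the algorithms of \cite{jin} and to every anonymous modification that still stores only a model, whether or not $p$ is known. The bounds are informative when $K$ is large, and do not conflict with the experiments on $50$ workers in \cite{jin}.
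\end{Remark}

\section{A Matching Algorithm}\label{upper}
The algorithm has three parts. The workers first publish local means. Each worker then reduces the means it receives to a short list and adopts a random entry, so that a few honest workers hold an accurate model by chance. Finally, accurate models spread by gossip, with local samples used for validation.

Fix an integer $1\le k\le K$, the number of peers tested at a time, and put
\begin{gather*}
n=\lceil2K/k\rceil,\quad L=\lceil9\ln(h^2T)\rceil,\quad B=\lfloor T/(4nL)\rfloor,\quad T_0=\lfloor T/4\rfloor,\\
m=\Big\lceil\frac{h-1}{8K}\Big\rceil,\qquad \epsilon^2=\frac4{T_0}\Big(\frac{32Kd}h+3\ln(16eKT)\Big).
\end{gather*}

\begin{algorithm}[H]
\caption{Validated gossip, for an honest worker $i$}\label{alg}
\begin{enumerate}
\item Compute the mean $\bar x^i$ of the first $T_0$ samples. From then on, publish $\bar x^i$ and the current model $w^i$, initially $0$. Treat any malformed message, or any received model outside $\W$, as zero.
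\item In the next round, call a set of $h-1$ received means \emph{tight} if there is a center in $\W$ within distance $\epsilon$ of the average of every $m$ of them. Take a maximal family of tight sets whose pairwise intersections have size less than $m$, chosen as a function of the multiset of messages. List one center for each set, pad the list with zeros to length $4K$, and let $w^i$ be a uniformly random entry.
\item Run $L$ stages, each consisting of $n$ epochs of $B+1$ rounds. In each epoch:
\begin{enumerate}
\item In the first round, pick $k$ of the other workers independently and uniformly. The \emph{anonymous version} stores the $k$ models received from them and uses these as experts $1,\dots,k$. The \emph{identified version} stores their indices and uses the models that they report in each round. Expert $0$ is $w^i$.
\item In the first $B$ rounds, run \eqref{mirror} with $\pi_0=1-k/(2K)$ and $\pi_a=1/(2K)$ for $a\ge1$.
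\item In the last round, replace $w^i$ by $\bar y$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{achieve}
For every $1\le k\le K$, the error
\[
O\Big(\frac{\beta^3}T\Big(\frac{Kd}h+\frac Kk\Big)\Big)
\]
is attained by an anonymous algorithm with $O(kd\beta)$ bits, and by an algorithm that uses identities with $O((k+d)\beta)$ bits.
\end{theorem}
\begin{proof}
If $T<4nL$, the output $0$ meets the bound. If $h<4K\ln T$, the local mean meets it. Otherwise we use Algorithm~\ref{alg}, which takes $T_0+1+nL(B+1)\le T$ rounds. We analyze exact arithmetic first and treat rounding at the end.

\emph{The list.} Since $m-1<(h-1)/(8K)$, any $4K$ sets of the family would cover at least
\[
4K(h-1)-\binom{4K}2(m-1)>3K(h-1)>N-1
\]
messages. So the family has fewer than $4K$ sets.

We use the bound $\Pr[\chi_d^2>2d+3z]\le e^{-z}$ for $z>0$, which follows from \cite[Lemma~1]{lm}. Since $m\ge h/(16K)$, there are at most $(16eK)^m$ sets of $m$ honest workers. Take $z=m\ln(16eK)+\ln T$. With probability at least $1-1/T$, every average of $m$ honest local means is then within $\epsilon/2$ of $w^*$. On this event, the honest peers of any honest worker form a tight set with center $w^*$. By maximality, this set shares at least $m$ members with a set in the worker's family. The center of the latter is within $2\epsilon$ of $w^*$.

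Call an honest worker \emph{informed} if it picks the first entry of its list among those nearest to $w^*$. Given the past, this has probability $1/(4K)$. So some worker is informed, except with probability $e^{-h/(4K)}\le1/T$.

\emph{Spreading.} At the end of each stage, also declare an honest worker informed if, during that stage, it picked a worker that was informed at its start. The attackers have no influence on the picks. Suppose that $a\ge1$ workers are informed at the start of a stage. Each other honest worker makes at least $2K$ picks among $N-1\le2Kh$ workers. It therefore becomes informed, independently of the others, with probability at least $1-e^{-a/h}\ge a/(2h)$.

Let $\Phi=(h-a)/a$ and let $\Phi'$ be its value after the stage. By monotonicity, we may bound $\E\Phi'$ by taking the number $U$ of newly informed workers to be binomial with parameters $h-a$ and $a/(2h)$. If $a\ge h/2$, then $\E\Phi'\le\frac34\Phi$. Otherwise $\mu=\E U\ge a/4$ and $\Phi'\le\Phi\,(1-U/(a+U))$. By the Cauchy--Schwarz inequality,
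\[
\E\frac U{a+U}\ge\frac{\mu^2}{\E[U(a+U)]}\ge\frac\mu{a+1+\mu}\ge\frac19 .
\]
Thus $\E\Phi'\le\frac89\Phi$ in both cases, and after $L$ stages $\E\Phi\le1/(hT)$. If some honest worker is uninformed, then $\Phi\ge1/h$. This has probability at most $1/T$.

\emph{Accuracy.} Condition on the history through step~2 and on all picks in step~3, and suppose that none of the three failures above occurs. The samples of step~3 are still fresh, so Lemma~\ref{aggregate} applies to each epoch. In both versions, expert $0$ and every expert supplied by an honest worker are constant during the epoch.

Comparing with expert $0$ shows that an epoch raises a worker's mean squared error by at most $10k/(KB)$. If the worker picks an honest peer, its new mean squared error also exceeds the peer's old one by at most $10\ln(2K)/B$. Since $nk\le3K$, induction on $l$ shows that every worker informed after stage $l$ has mean squared error at most
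\[
4\epsilon^2+\frac{10\,l\,(3+\ln(2K))}B .
\]
Take $l=L$ and use $1/B\le8nL/T\le24KL/(kT)$. The three failures contribute $O(1/T)$, since all models lie in $\W$. This proves the error bound.

\emph{Memory.} The anonymous version stores $k+3$ vectors and $k+1$ cumulative losses. The identified version stores three vectors, $k$ indices and $k+1$ cumulative losses. Let $J=(dNT)^6$. Clip each stored real number to $[-J,J]$ and round it toward zero to a multiple of $1/J$. This takes $O(\beta)$ bits and keeps the models in $\W$.

By Markov's inequality, clipping occurs with probability $O(1/T)$ anywhere in step~1, and with conditional probability $O(T^{-2})$ in a given epoch of a given worker. Without clipping, rounding moves a local mean by at most $T\sqrt d/J\le\epsilon/2$, so the honest sets remain tight. It moves the chosen list entry, and the output of an epoch relative to \eqref{mirror} on the same proposals, by $O(T\sqrt d/J)=O(T^{-2})$. Each use of Lemma~\ref{aggregate} therefore costs an additional $O(T^{-2})$, and the total over all epochs is $O(1/T)$.
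\end{proof}

\begin{corollary}
If $T\ge d\ln K$, $h\ge Kd$ and $S\ge Cd\beta$, then both rates in \eqref{main} hold.
\end{corollary}
\begin{proof}
The lower bounds follow from Corollary~\ref{lower}. For the upper bounds, use the better of the local mean and Theorem~\ref{achieve}. Take $k=\min\{K,\lfloor S/(Cd\beta)\rfloor\}$ in the anonymous case and $k=\min\{K,\lfloor S/(C\beta)\rfloor\}$ in the identified case.
\end{proof}

\section{Related Works}\label{related}
Learning from mostly untrusted data and a small trusted set was formalized by Charikar, Steinhardt and Valiant \cite{csv}. Diakonikolas, Kane and Stewart \cite{dks} showed that, with enough data, a Gaussian mean can be list-decoded with $O(K)$ candidates and squared error $O(\log K)$. Liu et al.\ \cite{liu} give dimension-free minimax rates for distributed learning with any number of attackers, assuming that the trusted set is hidden from them. These works do not restrict memory. With Gaussian noise and enough honest workers, list decoding followed by validation has error $\tilde O(1/T)$, so no purely statistical lower bound can grow polynomially with $K$ as \eqref{main} does. To our knowledge, no published bound relates the gain from collaboration under a Byzantine majority to the workers' memory.

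The closest lower bound in Byzantine learning is that of Karimireddy, He and Jaggi \cite{khj}. They show that permutation-invariant methods with a parameter server can fail to converge, and they use momentum to restore convergence under an honest majority. Their argument exploits the noise distributions allowed by a variance bound, and it involves neither trusted data nor a memory budget. In our setting anonymous rules do converge, and a momentum vector changes $S$ only by a constant factor.

Memory lower bounds are known for finding a biased coordinate \cite{shamir} and for prediction with experts \cite{swxz}. Peng and Zhang \cite{pz} treat experts against an adversary that sees the learner's state, in the spirit of the white-box model \cite{whitebox}. Hypothesis selection with limited memory is studied in \cite{abs}. Our term $K/S$ has the same form as several of these trade-offs, but it arises even though the worker can store the mean of all its samples. That mean would defeat any fixed list of candidates, which is why the decoys must be redrawn. Without attackers, Wu, Wang and Deng \cite{wwd} show that $\tilde O(d)$ bits suffice for optimal Gaussian mean estimation.

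Several ingredients of the proofs are borrowed. Lemma~\ref{share} combines the superadditivity argument used in \cite{shamir} with a truncation of likelihood ratios as in \cite{zdjw}. The tree of worlds is a probabilistic version of the covering arguments of Fischer, Lynch and Merritt \cite{flm}. Step~2 of Algorithm~\ref{alg} is list decoding by resilience \cite{csv,scv}. Step~3 combines mirror averaging \cite{jrt}, sampled pools of experts \cite{swxz,pz} and pull-based rumor spreading \cite{karp}.

\section{Conclusions and Future Works}\label{conclusion}
When a Byzantine majority can read the workers' states, the gain from collaboration is governed by memory. Past information improves on rules that store only a model, as Jin, He and Dai anticipated, and \eqref{main} gives the extent of the improvement up to logarithmic factors.

The lower bounds rely on visible states and a single pass over the data; they do not cover a worker that keeps a secret validation set. Neither the attacks nor the list decoder is claimed to be computationally efficient. Finally, when honest workers are few, the term $Kd/h$ in Theorem~\ref{achieve} can exceed the lower bounds, and the optimal trade-off in that range is not determined here.

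\end{document}
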